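# Optimal Learning-Augmented Recourse for Every Robustness–Consistency Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic recourse tells a rejected individual how to change their features in order to be accepted, but the model may change before they act. Learning-augmented recourse weighs the price under the worst future model (robustness) against the price under a predicted model (consistency), using a parameter $\beta\in[0,1]$. For generalized linear models with $d$ features, Kayastha, Gkatzelis, and Jabbari proved that a greedy algorithm is optimal for $\beta\in\{0,1\}$. Their proof uses an oracle for one-dimensional minimization and requires the loss to be convex in the score. We give exact algorithms for every $\beta$. For convex losses, $O(d)$ operations and $O(\log^2 d)$ oracle calls suffice. For non-convex losses with a bounded number of convex and concave pieces, $O(d^2)$ calls suffice, and we prove a matching unconditional lower bound for every $\beta\in(0,1)$. Finally, for standard convex and non-convex losses and $L^p$-bounded model changes, we compute a global optimum to within $\epsilon$, without an oracle, in time polynomial in the input size and $\log(1/\epsilon)$.

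## 1 Introduction

When a machine learning system denies someone a loan or a job, *algorithmic recourse* suggests an inexpensive change that would reverse the decision (Wachter et al., 2018; Ustun et al., 2019). Making this change takes time, during which the model may be retrained. Robust recourse protects against all nearby models (Upadhyay et al., 2021), but it asks more of the individual.

Kayastha et al. (2026) reduce this burden using an unreliable prediction of the future model, following the learning-augmented approach (Mitzenmacher and Vassilvitskii, 2020). Their objective puts weight $\beta$ on robustness and $1-\beta$ on consistency. Their main result (Theorem 3.3 of that paper) states that a greedy algorithm minimizes this objective for generalized linear models and $L^\infty$-bounded model changes when $\beta\in\{0,1\}$.

At these two values, the designer either trusts the prediction completely or ignores it. The guarantee therefore does not cover an actual trade-off, and we show that the greedy algorithm can be suboptimal at $\beta=1/2$. The proof also needs the loss to be convex in the linear score (their Observation B.2). This holds for logistic regression with cross-entropy, but fails for the same model with squared loss. Our goal is to remove both restrictions.

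**Our Results.** We first give exact algorithms for all $\beta\in[0,1]$ (Theorem 3.3). One runs in linear time for convex losses. The other handles non-convex losses with $O(d^2)$ one-dimensional minimizations. Both allow immutable features and bounded feature ranges.

We then show that $\Omega(d^2)$ such minimizations are necessary for every $\beta\in(0,1)$, although $O(d)$ suffice at the endpoints (Theorem 3.4). In this oracle model, trading off the two objectives is thus strictly harder than optimizing either one.

Lastly, we remove the oracle and the restriction to $L^\infty$. For every fixed rational $p\ge1$, and for $p=\infty$, we compute a globally $\epsilon$-optimal recourse in time polynomial in the input size and $\log(1/\epsilon)$ (Theorem 3.6). This covers logistic and probit models with squared loss.

### 1.1 Related Work

Upadhyay et al. (2021) introduced the robust formulation used here, along with a gradient-based method. Nguyen et al. (2022) treat shifts in the data, and Turbal et al. (2025) treat ellipsoidal sets of competing models.

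After Kayastha et al. (2026), the closest work is by Kyaw et al. (2025), who study $\beta=1$ under $L^p$-bounded changes with $p<\infty$. Their argument also uses convexity in the score. It restricts the adversary to changing one coordinate, which is a best response for $p=1$ but not in general for $p>1$; see Equation (2). Jabbari (2026) reduces recourse for a finite set of models to a global oracle for weighted losses, and notes that weighted squared loss need not be convex. None of these works gives an efficient globally optimal algorithm for the non-convex trade-off problem.

Our objective has low rank in the sense of Konno et al. (1997). Approximation schemes polynomial in $1/\epsilon$ are known for broad classes of such objectives (Mittal and Schulz, 2013). Low rank alone does not make exact optimization tractable, since quadratic programming with one negative eigenvalue is NP-hard (Pardalos and Vavasis, 1991).

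We use several established techniques. Enumerating faces of a cube through a dual arrangement comes from fixed-rank quadratic programming (Allemand et al., 2001; Hladík et al., 2019). Our linear-time algorithm uses the multidimensional search of Megiddo (1984) and Dyer (1984), which Zemel (1984) and Megiddo and Tamir (1993) applied to the duals of linear and quadratic programs. Our lower bound combines a hidden perturbation, as in Nemirovski and Yudin (1983), with the familiar device of creating tied optima by interpolating a parabola. The $L^p$ result uses a quadratic penalty argument and real algebraic algorithms in fixed dimension (Basu et al., 2006).

## 2 Preliminaries

The feature space is a product $\mathcal X=\prod_{i=1}^d\mathcal X_i$ of closed intervals. An interval may be all of $\mathbb R$, or a single point, which represents an immutable feature or an intercept. The individual starts at $x_0\in\mathcal X$. We write $x[i]$ for a coordinate and $(s)_+=\max(s,0)$.

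A generalized linear model is $f_\theta(x)=g(\theta\cdot x)$, where $g:\mathbb R\to[0,1]$ is non-decreasing. The loss $\ell$ enters only through the *score loss*
$$\phi(s)=\ell(g(s),1),$$
which we assume is continuous, non-negative, and non-increasing. For $\lambda>0$, the *price* of a recourse $x$ under a model $\theta$ is
$$J(x,\theta)=\phi(\theta\cdot x)+\lambda\|x-x_0\|_1 .$$
The current model is $\theta_0$, and the future model lies in $\Theta_\alpha=\{\theta:\|\theta-\theta_0\|_p\le\alpha\}$. We take $p=\infty$ except in Section 3.3 and Appendix C.

We say that $\phi$ has *$K$ pieces* if we are given $K$ closed intervals covering $\mathbb R$, on each of which $\phi$ is convex or concave. For logistic regression, cross-entropy gives the convex function $\ln(1+e^{-s})$. Squared loss gives $(1+e^s)^{-2}$, which has two pieces meeting at $-\ln2$.

## 3 Learning-Augmented Framework

The designer holds a prediction $\hat\theta\in\Theta_\alpha$. We use the two measures of Kayastha et al. (2026).

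**Definition 3.1 (Robustness).** The robustness of $x$ is
$$R(x,\alpha)=\max_{\theta\in\Theta_\alpha}J(x,\theta)-\min_{x'\in\mathcal X}\max_{\theta\in\Theta_\alpha}J(x',\theta).$$

**Definition 3.2 (Consistency).** The consistency of $x$ is
$$C(x,\hat\theta)=J(x,\hat\theta)-\min_{x'\in\mathcal X}J(x',\hat\theta).$$

For $\beta\in[0,1]$, the trade-off problem is
$$\min_{x\in\mathcal X}\ \beta R(x,\alpha)+(1-\beta)C(x,\hat\theta).\tag{1}$$
Let $1/p+1/q=1$. By duality of norms, the worst-case and predicted scores of $x$ are
$$u(x)=\min_{\theta\in\Theta_\alpha}\theta\cdot x=\theta_0\cdot x-\alpha\|x\|_q,\qquad v(x)=\hat\theta\cdot x.\tag{2}$$
Since $\phi$ is non-increasing, Objective (1) differs by a constant from
$$F(x)=H(u(x),v(x))+\lambda\|x-x_0\|_1,\qquad H(s,t)=\beta\phi(s)+(1-\beta)\phi(t).\tag{3}$$
Any $x$ with $F(x)\le F(x_0)$ satisfies $\|x-x_0\|_\infty\le F(x_0)/\lambda$. Hence a minimizer exists, and our algorithms may first truncate $\mathcal X$ to a bounded box.

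### 3.1 Computing Optimal Recourses for Every $\beta$

Like Kayastha et al. (2026), we treat one-dimensional minimization as a subroutine. A *line search* takes a segment in $\mathbb R^2$, possibly a single point, and a vector $\pi$. It returns a minimizer of $H(\sigma)+\pi\cdot\sigma$ on the segment, together with the minimum value. It therefore minimizes a function
$$\tau\mapsto\beta\phi(s+a\tau)+(1-\beta)\phi(t+b\tau)+c\tau$$
on an interval, which is also the form of their coordinate update. When $\phi$ is convex, the minimizers form a segment, and we assume both endpoints are returned. This makes no difference if $\phi$ is strictly convex and $0<\beta<1$. All other operations are arithmetic operations and comparisons.

Both algorithms start from the same reformulation. Cut each bounded interval $\mathcal X_i$ at $x_0[i]$ and, if it contains $0$, at $0$. Orient each resulting subinterval of positive length away from $x_0[i]$, and call it a *move*. Move $j$ has a feature $i(j)$, a signed length $\delta_j$, and a cost $c_j=\lambda|\delta_j|$. Its *gain* $a_j\in\mathbb R^2$ is the change in $(u,v)$ along it. This is well defined because $u$ and $v$ are separable when $q=1$.

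To make the gains span the plane, add two dummy moves with $\delta_j=0$, cost $1$, and gains $(-1,0)$ and $(0,-1)$. There are $n\le3d+2$ moves. With $e_i$ denoting a unit vector, define for $z\in[0,1]^n$
$$x(z)=x_0+\sum_jz_j\delta_je_{i(j)},\qquad \sigma(z)=(u(x_0),v(x_0))+\sum_jz_ja_j,$$
$$G(z)=H(\sigma(z))+c\cdot z.\tag{4}$$
If $a_j\neq0$, the *dual line* of move $j$ is $\{\pi:a_j\cdot\pi=c_j\}$. Think of $\pi$ as the value of one unit of each score. Then the move is profitable on one side of this line and unprofitable on the other.

> **Algorithm 1: FaceSearch**
> 1. Build the moves and perturb their costs symbolically, so that no three dual lines meet.
> 2. For each crossing of two dual lines, form a face of $[0,1]^n$. Leave these two moves free, set the other profitable moves to $1$, and set the rest to $0$ (Lemma A.3).
> 3. Minimize $G$, with the original costs, on each face (Lemma A.4).
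> 4. Return $x(z)$ for the best $z$ found.

> **Algorithm 2: PruneMoves** (for convex $\phi$)
> 1. Build the moves and set those with zero gain to $0$.
> 2. While free moves remain:
>    - Locate an optimal dual vector relative to a constant fraction of their dual lines, using $O(1)$ calls to the test of Lemma A.5.
>    - If a test produces an optimal $z$, return $x(z)$.
>    - Otherwise, fix each located move to $1$ if it is profitable and to $0$ if it is not.
> 3. Return $x(z)$.

Our main result is that these algorithms solve the trade-off problem exactly.

**Theorem 3.3.** *Let $p=\infty$ and let $\beta\in[0,1]$ be arbitrary.*

*(a) If $\phi$ has $K$ pieces, Algorithm 1 returns a minimizer of Objective (1) using $O(K^2d^2)$ line searches and $O(d^2(K^2+\log d))$ other operations.*

*(b) If $\phi$ is convex, Algorithm 2 returns a minimizer using $O(\log^2d)$ line searches and $O(d)$ other operations.*

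*(c) If $\beta\in\{0,1\}$, then $O(d)$ line searches and $O(d\log d)$ other operations suffice for every $\phi$.*

*Proof Sketch.* The full proof is in Appendix A.2. Problem (4) allows the moves of a feature to be used out of order. Concavity of $u$ implies that this never helps, so it suffices to minimize $G$.

For fixed scores, finding the cheapest $z$ is a linear program with two equations. Its dual optimum occurs where two dual lines cross. Thus $O(d^2)$ two-dimensional faces contain an optimal solution for every loss. On each face, the objective is a sum of one function of each score, and it can be minimized with $O(K^2)$ line searches.

When $\phi$ is convex, an optimal dual vector determines which moves to use. We show how to locate this vector relative to any line in linear time, which lets us repeatedly fix a constant fraction of the moves. ∎

For convex $\phi$, the function $F$ is itself convex, because it is a maximum of convex functions. General convex programming therefore already gives approximate solutions in that case. What part (b) adds is an exact solution with a linear number of operations, independent of the numerical data. The earlier greedy algorithm is not exact even in this case (Appendix A.1).

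### 3.2 A Matching Lower Bound

The gap between parts (a) and (c) cannot be closed, even when the features are unconstrained and the loss has only two pieces.

**Theorem 3.4.** *For every $\beta\in(0,1)$, there is $c_\beta>0$ such that the following holds for odd $d\geq 3$ and $\mathcal X=\mathbb R^{d-1}\times\{1\}$. Suppose an algorithm accesses $\phi$ only through line searches. Suppose also that, on every instance with a two-piece loss, it solves Problem (1) to additive error $c_\beta d^{-4}$ with probability at least $1/2$. Then it makes $\Omega(d^2)$ line searches in the worst case.*

*Proof Sketch.* We construct an instance with $\Omega(d^2)$ optimal recourses, all with different worst-case scores. Slightly lowering the loss near one of these scores breaks the tie and preserves the two pieces. Each line search can detect only a constant number of these possible changes. Appendix B gives the full proof. ∎

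### 3.3 Other Model Changes and Bit Complexity

For $1<p<\infty$, the worst-case score is no longer piecewise linear, so the reformulation by moves does not apply. We handle all $p$ on an ordinary Turing machine, under a computability condition on the loss.

**Definition 3.5 (Tame function).** A function $\psi:\mathbb R\to\mathbb R$ is *tame* if there is $\gamma\in(0,1]$ such that, for every integer $B\ge1$, the following hold on $[-2^B,2^B]$:

1. $|\psi(s)-\psi(s')|\le2^{\mathrm{poly}(B)}|s-s'|^\gamma$.
2. In time $\mathrm{poly}(B)$, one can compute a piecewise polynomial within $2^{-B}$ of $\psi$, listing its rational breakpoints and all its rational coefficients.

Logistic regression with cross-entropy or squared loss, and probit regression with squared loss, all have tame score losses (Lemma C.1).

**Theorem 3.6.** *Fix a tame $\phi$, and fix a rational $p\ge1$ or $p=\infty$. Given a rational instance with any $\beta\in[0,1]$, and given $\epsilon\in(0,1)$, one can compute a rational $x\in\mathcal X$ whose objective value in (1) is within $\epsilon$ of the global minimum. The algorithm is deterministic and runs in time polynomial in the encoding length of the instance and $\log(1/\epsilon)$.*

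*Proof Sketch.* The objective is monotone in four convex quantities: the negatives of the two linear scores, the cost, and $\|x\|_q$. We show that every recourse is approximately dominated in all four by a member of an explicit four-parameter family. On this family, $F$ is computed by a circuit of constant depth. Approximating its gates by piecewise polynomials leaves polynomially many algebraic problems in four variables. Appendix C gives the full proof. ∎

## 4 Conclusion and Discussion

For generalized linear models, the learning-augmented objective can be optimized globally at every level of trust in the prediction, and convexity of the loss is not needed. Several questions remain. First, Theorem 3.4 counts oracle calls. It does not rule out a subquadratic algorithm for one explicitly known non-convex loss. Second, the polynomial in Theorem 3.6 is large, and a practical algorithm with the same guarantee would be useful. We have not evaluated the algorithms experimentally. Third, we assume an $L^1$ cost and continuous features that can be changed independently. Categorical features and causal dependencies are outside our analysis.

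## A Omitted Details from Section 3.1

### A.1 Suboptimality of the Greedy Algorithm

**Proposition A.1.** *Algorithm 1 of Kayastha et al. (2026) can be suboptimal at $\beta=1/2$ for logistic regression with cross-entropy.*

*Proof.* Take $\mathcal X=\mathbb R^2\times\{1\}$, $\lambda=3/4$, $\alpha=3/2$, and
$$x_0=(\tfrac1{20},\tfrac1{20},1),\qquad\theta_0=(\tfrac72,\tfrac52,-\tfrac12),\qquad\hat\theta=(2,4,-2).$$
For positive features, $u=2x[1]+x[2]-2$ and $v=2x[1]+4x[2]-2$. At $x^*=(1-\frac{\ln3}6,\frac{\ln3}3,1)$, the scores are $(0,\ln3)$. Since $\phi'(0)=-1/2$ and $\phi'(\ln3)=-1/4$, both partial derivatives of $F$ vanish there. The function $F$ is convex, and strictly convex near $x^*$, so $x^*$ is its unique minimizer.

The first greedy step minimizes along one coordinate $i\in\{1,2\}$, keeping the other at $1/20$. On this line, both scores at $x[i]=x^*[i]$ are smaller than at $x^*$. The derivative there is therefore negative, and the step ends beyond $x^*[i]$. The greedy algorithm never moves a coordinate back toward $x_0$, so it does not return $x^*$. ∎

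### A.2 Proof of Theorem 3.3

We first show that the reformulation by moves is exact.

**Lemma A.2.** *For every $x\in\mathcal X$, there is $z^x\in[0,1]^n$ with $G(z^x)=F(x)$. For every $z\in[0,1]^n$, we have $x(z)\in\mathcal X$ and $F(x(z))\le G(z)$. Hence, if $z$ minimizes $G$, then $x(z)$ minimizes $F$.*

*Proof.* Let $z^x_j$ be the fraction of move $j$ lying between $x_0[i(j)]$ and $x[i(j)]$, and let it be $0$ for dummy moves. Then $\sigma(z^x)=(u(x),v(x))$ and $c\cdot z^x=\lambda\|x-x_0\|_1$. This proves the first claim.

Now fix $z$ and put $x=x(z)$. Setting the dummy coordinates to zero leaves $x$ unchanged and does not increase $G$, so assume they are zero. The moves of a feature in either direction have total length equal to the distance to the corresponding endpoint. Thus $x\in\mathcal X$. The triangle inequality gives $\lambda\|x-x_0\|_1\le c\cdot z$, and linearity gives $v(x)=\sigma(z)[2]$. Since $\phi$ is non-increasing, it remains to show $u(x)\ge\sigma(z)[1]$.

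Fix a feature $i$. Let $\mu$ be a supergradient at $x[i]$ of the concave function $u_i(w)=\theta_0[i]w-\alpha|w|$. Then $u_i(w)-\mu w$ is concave, affine on each move, and maximized at $x[i]$. Its increment along move $j$ is $a_j[1]-\mu\delta_j$. This increment is non-negative if $z^x_j=1$, since the move then points toward $x[i]$. It is non-positive if $z^x_j=0$, and zero if $0<z_j^x<1$. Therefore
$$\sum_{j:\,i(j)=i}(z_j-z^x_j)\,(a_j[1]-\mu\delta_j)\le0.$$
The terms containing $\mu$ sum to zero, because $z$ and $z^x$ produce the same value of $x[i]$. Summing over $i$ gives $\sigma(z)[1]\le\sigma(z^x)[1]=u(x)$. ∎

The next lemma confines the search to quadratically many faces.

**Lemma A.3.** *There is a family of at most $\binom n2$ two-dimensional faces of $[0,1]^n$, on each of which $\sigma$ is injective, with the following property. For every $z\in[0,1]^n$, some face contains a point $z'$ with $\sigma(z')=\sigma(z)$ and $c\cdot z'\le c\cdot z$. The restrictions of $\sigma(z)$ and $c\cdot z$ to all these faces can be computed in $O(n^2\log n)$ operations.*

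*Proof.* Put $c_j^\eta=c_j+\eta^j$ for $\eta>0$. For each linearly independent pair $a_i,a_j$, let $\pi_{ij}$ solve $a_i\cdot\pi=c_i^\eta$ and $a_j\cdot\pi=c_j^\eta$. For $k\notin\{i,j\}$, the quantity $a_k\cdot\pi_{ij}-c_k^\eta$ is a polynomial in $\eta$ in which $\eta^k$ has coefficient $-1$. Hence it has a fixed nonzero sign for all small $\eta$. Define the face $Q_{ij}$ by leaving $z_i,z_j$ free, setting $z_k=1$ if this sign is positive, and setting $z_k=0$ otherwise. Independence of $a_i,a_j$ makes $\sigma$ injective on $Q_{ij}$.

Fix $z$ and a small $\eta$, and let $b=\sum_kz_ka_k$. Consider minimizing $c^\eta\cdot z'$ over the cube subject to $\sum_kz'_ka_k=b$. The dual of this feasible linear program maximizes
$$\pi\cdot b-\sum_k(a_k\cdot\pi-c_k^\eta)_+$$
over $\pi\in\mathbb R^2$, and the maximum is attained. This function is affine on each closed cell of the arrangement of perturbed dual lines. No cell contains a line, because the gains span the plane. The maximum is therefore attained at a vertex $\pi_{ij}$.

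By complementary slackness, an optimal $z'$ lies in $Q_{ij}$. It satisfies $\sigma(z')=\sigma(z)$ and $c^\eta\cdot z'\le c^\eta\cdot z$. The union of the faces is compact and does not depend on small $\eta$. A limit point as $\eta\to0$ therefore has the required properties.

To list the faces, fix $i$ and sort the distinct points $\pi_{ij}$ along the $i$th perturbed line. Each comparison asks for the sign, for small $\eta$, of a polynomial with at most four monomials, and takes $O(1)$ operations. Compute the two restrictions on the first face in $O(n)$ operations. Between consecutive points $\pi_{ij}$ and $\pi_{ij'}$, only moves $j$ and $j'$ change status, so each update takes $O(1)$ operations. Repeating this for all $i$ gives the bound. ∎

We now optimize over a single face.

**Lemma A.4.** *If $\phi$ has $K$ pieces, then $G$ can be minimized on a face from Lemma A.3 with $O(K^2)$ line searches and other operations.*

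*Proof.* The map $\sigma$ identifies the face with a parallelogram $P$, on which the cost is an affine function of the scores. Up to a constant, the objective is therefore
$$H(s,t)+\pi\cdot(s,t)=\big(\beta\phi(s)+\pi[1]s\big)+\big((1-\beta)\phi(t)+\pi[2]t\big)$$
for a known $\pi$. It suffices to minimize it on each nonempty polygon $P'=P\cap(I\times I')$, where $I,I'$ are pieces of $\phi$. If $P'$ is a segment or a point, one line search suffices.

Otherwise, search each of its at most eight edges. Also search one horizontal and one vertical side of its bounding rectangle, which lies in $I\times I'$. By separability, these two searches give a minimizer $\sigma^\circ$ over the rectangle. If $\sigma^\circ\in P'$, it is optimal on $P'$.

Suppose $\sigma^\circ\notin P'$, and let $\sigma^*$ be a minimizer on $P'$. If $\phi$ is concave on $I$, the objective is concave on the horizontal chord of $P'$ through $\sigma^*$. An endpoint of this chord is then also optimal. If $\phi$ is concave on $I'$, use the vertical chord. In the remaining case, the objective is convex on the rectangle. The segment from $\sigma^*$ to $\sigma^\circ$ then meets the boundary of $P'$ at a point no worse than $\sigma^*$. In every case, an edge search finds an optimum. ∎

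For part (b), suppose $\phi$ is convex, and let $S$ be a closed axis-parallel rectangle containing $\sigma([0,1]^n)$ in its interior. Define the dual function
$$\Lambda(\pi)=\min_{y\in S,\ z\in[0,1]^n}\ \big\{H(y)+c\cdot z+\pi\cdot(y-\sigma(z))\big\}.$$
It is finite and concave, and taking $y=\sigma(z)$ shows that $\Lambda\le\min G$. Since $\sigma(0)$ is interior to $S$, we have $\Lambda(\pi)\to-\infty$ as $\|\pi\|\to\infty$. Thus $\Lambda$ attains its maximum on the plane and on every line.

The minimizing pairs form a box $Y(\pi)\times Z(\pi)$. The rectangle $Y(\pi)$ is found by line searches on two sides of $S$. In $Z(\pi)$, coordinate $z_j$ is $1$ if $a_j\cdot\pi>c_j$, is $0$ if $a_j\cdot\pi<c_j$, and is free otherwise. Call $y-\sigma(z)$ the *residual* of a pair. Danskin's formula for a minimum of affine functions over a compact set gives the superdifferential
$$\partial\Lambda(\pi)=\{y-\sigma(z):(y,z)\in Y(\pi)\times Z(\pi)\}.\tag{5}$$
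No convex hull is needed, because the right side is already convex.

If a minimizing pair has zero residual, then $G(z)=\Lambda(\pi)$, so $z$ minimizes $G$. In particular, if $\pi^*$ maximizes $\Lambda$, then $0\in\partial\Lambda(\pi^*)$, and hence
$$Z(\pi^*)\text{ contains a minimizer of }G.\tag{6}$$

**Lemma A.5.** *Let $\phi$ be convex and let $L$ be a line. With $O(n)$ operations and $O(\log(n+1))$ line searches, one can either find a minimizer of $G$ or identify an open side of $L$ containing every maximizer of $\Lambda$.*

*Proof.* Write $L=\{\pi^0+re:r\in\mathbb R\}$, and let $w\ne0$ be orthogonal to $e$. For $\pi\in L$, the interval $e\cdot\partial\Lambda(\pi)$ either contains zero, in which case $\pi$ maximizes $\Lambda$ on $L$, or indicates the direction of all maximizers on $L$.

Each move with $e\cdot a_j\ne0$ has a *breakpoint*, where its dual line crosses $L$. Perform a binary search, always probing the median of the breakpoints in the current open search interval. Evaluate $e\cdot\partial\Lambda$ using (5). Moves with $e\cdot a_j=0$ contribute nothing. Moves whose breakpoints have been discarded have a fixed value throughout the search interval, so their contributions can be kept in a running sum.

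With linear-time selection, a probe takes two line searches and time linear in the number of remaining breakpoints. This number at least halves at each probe, so the search meets the stated bounds. It ends in one of two ways:

- **Case 1.** We have found a maximizer $\bar\pi$ of $\Lambda$ on $L$.
- **Case 2.** We have found an open interval of $L$ that has no breakpoints and contains such a maximizer $\bar\pi$.

Let $W$ be the set of pairs in $Y(\bar\pi)\times Z(\bar\pi)$ whose residual is orthogonal to $e$. It is convex, and it is nonempty by (5) and the optimality of $\bar\pi$ on $L$. We compute pairs in $W$ minimizing and maximizing $w\cdot(y-\sigma(z))$.

In Case 1, these are linear programs over a box with one equation. They are continuous knapsack problems, which can be solved in linear time (Balas and Zemel, 1980).

In Case 2, $Z(\bar\pi)$ is known, because $Z$ is constant on the interval. Its free coordinates satisfy $e\cdot a_j=0$, so $e\cdot\sigma(z)$ equals a known constant $\zeta$ on it. Hence $W=Y'\times Z(\bar\pi)$, where $Y'=Y(\bar\pi)\cap\{y:e\cdot y=\zeta\}$. Since $Y'$ is nonempty, it is exactly the set of minimizers of $H(y)+\bar\pi\cdot y$ on the segment $S\cap\{y:e\cdot y=\zeta\}$. On this segment, $\bar\pi\cdot y$ and $\pi^0\cdot y$ differ by a constant. One line search with $\pi^0$ therefore finds $Y'$, and the two extreme pairs follow in $O(n)$ operations.

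If zero lies between the two extreme values, a convex combination of the two pairs has zero residual and gives a minimizer of $G$. Otherwise $0\notin\partial\Lambda(\bar\pi)$, and either pair gives a supergradient $\tau w$ with known $\tau\ne0$. Every global maximizer $\pi^*$ then satisfies
$$0<\Lambda(\pi^*)-\Lambda(\bar\pi)\le\tau\,w\cdot(\pi^*-\bar\pi)=\tau\,w\cdot(\pi^*-\pi^0),$$
which identifies the open side. ∎

We use the planar case of multidimensional search.

**Fact A.6 (Megiddo, 1984).** *Suppose an oracle reports the position of a fixed unknown point relative to any line: on one side, on the other, or on the line. Given $N$ lines in the plane, a deterministic procedure using $O(N)$ operations and $O(1)$ oracle queries determines the position of the point relative to a fixed positive fraction of them.*

*Proof of Theorem 3.3.* By Lemma A.2, it suffices to minimize $G$.

**(a)** By Lemma A.3, one of the $O(d^2)$ listed faces contains a minimizer. Apply Lemma A.4 to each face and keep the best solution. Its full coordinate vector is recovered in $O(d)$ operations from the definition of $Q_{ij}$.

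**(b)** Moves with zero gain can be set to zero. Fix a maximizer $\pi^*$ of $\Lambda$ for the remaining problem. Apply Fact A.6 to the dual lines, answering queries by Lemma A.5. If a query yields a minimizer of $G$, stop.

Otherwise all answers are strict, so they would also be correct for every point in a neighborhood of $\pi^*$. The positions inferred by the procedure hold throughout this neighborhood, so they are strict as well. We thus learn the values that a constant fraction of the coordinates take on $Z(\pi^*)$. By (6), fixing these coordinates preserves a minimizer.

The remaining problem again has the form (4), up to a constant and with a new initial score pair, so we can repeat. The number of free moves decreases geometrically. There are $O(\log d)$ rounds, which use $O(d)$ operations and $O(\log^2d)$ line searches in total.

**(c)** Let $\beta=1$; for $\beta=0$, use the second score instead. Moves with $a_j[1]\le0$ can be set to zero. Sort the others in decreasing order of $a_j[1]/c_j$. By the fractional knapsack rule, filling them in this order attains each reachable first score at minimum cost. Some minimizer therefore lies on this path of at most $n$ edges, and one line search per edge finds it. ∎

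## B Omitted Details from Section 3.2

Fix $\beta\in(0,1)$ and write $d=2m+1$. Set $\nu=\beta/8$ and $\kappa=\nu^2(1-\beta)/\beta<1$. Define
$$\phi_0(s)=\int_s^\infty\rho(t)\,dt,\qquad
\rho(t)=\begin{cases}1+\kappa t&-1\le t\le1,\\ \kappa+t&1<t\le3,\\0&\text{otherwise.}\end{cases}$$
This function is non-negative, non-increasing, and $4$-Lipschitz. It is concave on $(-\infty,3]$, strictly concave on $[-1,3]$, and constant on each side of $[-1,3]$.

**Lemma B.1.** *There is an instance with $\mathcal X=\mathbb R^{2m}\times\{1\}$ and loss $\phi_0$ such that, for each $j\in\{0,\dots,m^2-1\}$, some optimal recourse has worst-case score $j/(4m^2)$.*

*Proof.* Let $\mu_\pm=\beta\pm\nu(1-\beta)(2+\kappa)\ge\beta/2$, and define the increasing convex functions $T_\pm(\xi)=\mu_\pm\xi+\beta\kappa\xi^2$ on $[0,1/4]$. Expand $\phi_0$ around $0$ and $2$. Since $\beta\kappa=(1-\beta)\nu^2$, the cross terms cancel, and for $\xi_\pm\in[0,1/4]$ we obtain
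$$H\big(\xi_++\xi_-,\ 2+\nu(\xi_+-\xi_-)\big)=H(0,2)-T_+(\xi_+)-T_-(\xi_-).\tag{7}$$

Set $\lambda=1$, $\alpha=2/\beta$, $h_+=1/(4m)$, and $h_-=1/(4m^2)$. For each sign and each $k\in\{1,\dots,m\}$, create a feature $i=(\pm,k)$ with
$$w_i=T_\pm(kh_\pm)-T_\pm((k-1)h_\pm),\qquad r_i=h_\pm/w_i\in(0,\alpha],$$
$$x_0[i]=-w_i,\qquad\theta_0[i]=r_i-\alpha,\qquad\hat\theta[i]=\pm\nu r_i.$$
For the intercept, set $\theta_0[d]=\alpha+m(h_++h_-)$ and $\hat\theta[d]=2+\nu m(h_+-h_-)$. Since $0<r_i\le\alpha$ and $\alpha>2$, we have $\|\hat\theta-\theta_0\|_\infty\le\alpha$.

We first show that a minimizer lies in the box where $x[i]\in[-w_i,0]$ for every free feature. Let $\bar x$ be the projection of $x$ onto this box, and let $\tau=\|x-\bar x\|_1$. In feature $i$, the slope of $u$ is $r_i>0$ on the negative axis and $r_i-2\alpha<0$ on the positive axis. Thus $u(\bar x)\ge u(x)$. Also $|v(x)-v(\bar x)|\le\nu\alpha\tau=\tau/4$, while projection lowers the cost by $\tau$. Since $\phi_0$ is $4$-Lipschitz, $F(\bar x)\le F(x)$.

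For $x$ in the box, let $\xi_\pm=\sum_i r_i(x[i]-x_0[i])$, summing over the features of that sign. Then $\xi_\pm\in[0,mh_\pm]$, and $(u(x),v(x))$ is the argument of $H$ in (7). Feature $i=(\pm,k)$ supplies up to $h_\pm$ units of $\xi_\pm$ at unit cost $w_i/h_\pm$, which increases with $k$. The cost of the features of one sign is therefore at least the piecewise linear interpolant of $T_\pm$ at $\xi_\pm$. By convexity, this is at least $T_\pm(\xi_\pm)$.

Equation (7) now gives $F(x)\ge H(0,2)$. Equality holds when the first $k$ features of sign $+$ and the first $l$ of sign $-$ are moved to zero and the others are unchanged. This recourse has worst-case score $(km+l)/(4m^2)$. Letting $k,l$ range over $\{0,\dots,m-1\}$ proves the lemma. ∎

*Proof of Theorem 3.4.* Use the instance of Lemma B.1, and let $F^*$ be its optimal value under $\phi_0$. Put $h=1/(4m^2)$. The $m^2$ *windows* $I_j=(jh-h/2,\,jh+h/2)$, for $0\le j<m^2$, are disjoint subsets of $(-1,1)$.

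Fix a twice continuously differentiable function $b:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$, with $b(0)=1$. Choose $\eta>0$ with $\eta\max|b''|<\kappa$, and define
$$\psi_j(s)=\phi_0(s)-\eta h^2\,b\big((s-jh)/h\big).$$
Then $\psi_j$ agrees with $\phi_0$ outside $I_j$, and $\psi_j''<0$ on $(-1,1)$. It is thus concave on $(-\infty,3]$, strictly concave on $[-1,3]$, constant to the left of $-1$, and zero to the right of $3$. Hence it is non-negative and non-increasing, with pieces $(-\infty,3]$ and $[3,\infty)$. It is the score loss of cross-entropy with link $g=e^{-\psi_j}$.

Under $\psi_j$, the $j$th recourse of Lemma B.1 has value at most $F^*-\beta\eta h^2$. A recourse with neither score in $I_j$ has value at least $F^*$. To achieve error at most $\beta\eta h^2/2$, the output must therefore have a score in $I_j$. This tolerance is at least $c_\beta d^{-4}$ for $c_\beta=\beta\eta/2$.

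Next, consider a line search. Cut its segment wherever a nonconstant coordinate equals $-1$ or $3$. Together with the endpoints, this gives at most six points. Between consecutive points, the objective is either affine or strictly concave, and which of these holds is the same for $\phi_0$ and all $\psi_j$. The minimum value and the entire set of minimizers are thus determined by the loss at the at most twelve coordinates of these points. Let the oracle break ties by returning the first minimizer along the segment. Its answer under $\psi_j$ then differs from its answer under $\phi_0$ for at most twelve indices $j$.

Suppose the algorithm makes at most $Q$ line searches. Fix its random choices and run it under $\phi_0$. For all but $12Q$ indices $j$, the run under $\psi_j$ is identical. The scores of its output lie in at most two windows. For uniformly random $j$, its success probability is therefore at most $(12Q+2)/m^2$, and this bound persists after averaging over its random choices. Success probability $1/2$ requires $Q\ge(m^2-4)/24=\Omega(d^2)$. ∎

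## C Omitted Details from Section 3.3

### C.1 Tame Functions

For $a>0$, write $w^{\langle a\rangle}=\operatorname{sgn}(w)|w|^a$. Let $\Phi$ be the standard normal distribution function.

**Lemma C.1.** *For each fixed rational $a>0$, the function $w^{\langle a\rangle}$ is tame. So are $\ln(1+e^{-s})$, $(1+e^s)^{-2}$, and $(1-\Phi(s))^2$.*

*Proof.* The first condition holds with $\gamma=\min(a,1)$ for the power and with $\gamma=1$ for the losses.

Approximate the power by zero on $|w|\le2^{-\lceil B/a\rceil}$. Cover the rest of $[-2^B,2^B]$ by $O(B)$ intervals $\pm[2^k,2^{k+1}]$. On a positive interval with midpoint $w_0$, write $w^a=w_0^a(1+t)^a$ with $|t|\le1/3$. Then $O(B)$ terms of the binomial series suffice. Negative intervals follow by symmetry.

On each side of $[-B-2,B+2]$, each loss is within $2^{-B}$ of $0$, $1$, or $-s$. Each also extends analytically to the strip $|\operatorname{Im}s|\le1$, with modulus $O(1+|s|)$. By Cauchy's estimates, Taylor polynomials of degree $O(B)$ about the midpoints suffice on the remaining unit intervals. In all cases, power series arithmetic gives the coefficients to $\mathrm{poly}(B)$ bits in polynomial time. ∎

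We need the following result from real algebraic geometry.

**Fact C.2 (Basu et al., 2006, Chapter 13).** *Fix $k$. Given rational polynomials in $k$ variables with all coefficients listed, one can list in polynomial time all vectors of signs that they jointly realize on $\mathbb R^k$. In particular, there are polynomially many such vectors, and feasibility of a system of polynomial equations and inequalities is decidable in polynomial time.*

**Lemma C.3.** *Fix $k$, a depth bound, and a finite set of tame functions. Let $f$ be computed on a compact rational box $Y\subset\mathbb R^k$ by a circuit of that depth. Its gates are these tame functions, together with rational affine combinations, maxima, and minima of any number of arguments. Then one can find a rational $y\in Y$ with $f(y)\le\min_Yf+\epsilon$ in time polynomial in $\log(1/\epsilon)$ and the encoding length of the circuit and box.*

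*Proof.* Let $T$ be the encoding length plus $\log(1/\epsilon)$. By induction on the depth, all gate values have magnitude at most $2^{\mathrm{poly}(T)}$, even if each input and gate output is perturbed by at most $1$. By the same induction, perturbations of size $\delta\le1$ change the final output by at most $2^{\mathrm{poly}(T)}\delta^{\gamma'}$, for a constant $\gamma'>0$. We can therefore replace the tame gates by piecewise polynomials of polynomial size, obtaining $\tilde f$ with $|\tilde f-f|\le\epsilon/4$ on $Y$.

Process the new circuit layer by layer. Maintain a partition of $Y$ into cells defined by polynomial sign conditions, such that every processed gate is an explicit polynomial in $y$ on each cell. Within a cell, the branches taken in the next layer are determined by the signs of polynomially many polynomials. These are the pairwise differences of the arguments of each maximum or minimum, and the differences between the argument of each piecewise polynomial and its breakpoints.

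Refine the cell by all these signs at once, using Fact C.2, and substitute into the selected branches. One layer increases the number of cells, the degrees, and the encoding lengths only polynomially. Since the depth is constant, the whole construction takes polynomial time.

Applying Fact C.2 to each cell, we can now decide whether a given sub-box contains a point with $\tilde f\le\tau$. Binary search finds a feasible threshold $\tau\le\inf_Y\tilde f+\epsilon/4$. Repeated bisection then finds a sub-box that contains such a point and is small enough that $f$ varies by at most $\epsilon/4$ on it. Polynomially many bisections suffice. Its center $y$ satisfies $f(y)\le\tau+\epsilon/2\le\min_Yf+\epsilon$. ∎

### C.2 Proof of Theorem 3.6

Using a rational upper bound on $F(x_0)$, truncate $\mathcal X$ so that $\mathcal X\subseteq[-M,M]^d$, where $M\ge1$ has polynomial bit length. Suppose first that $p<\infty$. Let $r=q$ if $p>1$, and let $r=2$ if $p=1$. Define the convex functions
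$$E_1(x)=-\theta_0\cdot x,\qquad E_2(x)=-\hat\theta\cdot x,\qquad E_3(x)=\|x-x_0\|_1,$$
and put $M_0=\min_{x\in\mathcal X}\|x\|_\infty$. For $y\in\mathbb R_{\ge0}^3\times[M_0,M]$, let $x^y$ be the unique minimizer of the strictly convex function
$$\Psi_y(x)=\tfrac1r\|x\|_r^r+\sum_{k=1}^3y_kE_k(x)$$
over the nonempty box $\mathcal X\cap[-y_4,y_4]^d$.

This problem separates over the features. With $w_i=y_1\theta_0[i]+y_2\hat\theta[i]$, the one-dimensional optimality condition shows that $x^y[i]$ is the projection onto $\mathcal X_i\cap[-y_4,y_4]$ of
$$\operatorname{median}\Big\{(w_i-y_3)^{\langle1/(r-1)\rangle},\ x_0[i],\ (w_i+y_3)^{\langle1/(r-1)\rangle}\Big\}.\tag{8}$$
The next lemma shows that bounded parameters suffice to approximately dominate any recourse.

**Lemma C.4.** *Let $V\ge dM^r$ and $\delta>0$. For every $x^*\in\mathcal X$, there is $y\in Y=[0,2V/\delta]^3\times[M_0,M]$ with $\|x^y\|_q\le\|x^*\|_q$ and $E_k(x^y)\le E_k(x^*)+\delta$ for $k=1,2,3$.*

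*Proof.* Set $y_4=\|x^*\|_\infty$ and $N=V/\delta^2$. Let $\tilde x$ minimize
$$P(x)=\tfrac1r\|x\|_r^r+N\sum_{k=1}^3\big(E_k(x)-E_k(x^*)\big)_+^2$$
over $\mathcal X'=\mathcal X\cap[-y_4,y_4]^d$. Write $\Delta_k=(E_k(\tilde x)-E_k(x^*))_+$. Since
$$P(\tilde x)\le P(x^*)=\tfrac1r\|x^*\|_r^r\le V,$$
we have $\Delta_k\le\delta$ and $\|\tilde x\|_r\le\|x^*\|_r$. We also have $\|\tilde x\|_\infty\le\|x^*\|_\infty$. As $q\in\{r,\infty\}$, the point $\tilde x$ satisfies all the required inequalities.

Set $y_k=2N\Delta_k\le2V/\delta$ for $k\le3$. It remains to show that $\tilde x=x^y$. Let $x\in\mathcal X'$ and $0<t\le1$. The functions $\|\cdot\|_r^r$ and $E_k$ are convex, and $(\cdot)_+^2$ is non-decreasing with a Lipschitz derivative. Hence
$$0\le P(\tilde x+t(x-\tilde x))-P(\tilde x)\le t\big(\Psi_y(x)-\Psi_y(\tilde x)\big)+O(t^2).$$
Dividing by $t$ and letting $t\to0$ shows that $\tilde x$ minimizes $\Psi_y$ on $\mathcal X'$. ∎

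*Proof of Theorem 3.6.* Let $T$ be the encoding length of the instance plus $\log(1/\epsilon)$.

Suppose $p<\infty$. Apply Lemma C.4 to a minimizer $x^*$ of $F$, with $V=dM^{\lceil r\rceil}$ and $\delta\le1$. By (2), the resulting $x^y$ loses at most $\delta$ in each score, and its distance from $x_0$ grows by at most $\delta$. Monotonicity and tameness of $\phi$ give
$$F(x^y)\le F(x^*)+2^{\mathrm{poly}(T)}\delta^\gamma+\lambda\delta.$$
Choose $\delta=2^{-\mathrm{poly}(T)}$ so that this error is at most $\epsilon/3$. The box $Y$ then has polynomial encoding length.

By (2), (3), and (8), the map $y\mapsto F(x^y)$ is computed by a circuit of constant depth and polynomial size. Medians, projections, absolute values, and the $L^\infty$ norm use only affine, maximum, and minimum gates. The other gates are $\phi$ and fixed rational powers, which are tame by Lemma C.1.

Lemma C.3 therefore finds a rational $y$ with $F(x^y)\le F(x^*)+2\epsilon/3$. Evaluate $x^y$ to $\mathrm{poly}(T)$ bits and project the result onto $\mathcal X$. By the first condition of Definition 3.5, sufficiently many bits make the additional error at most $\epsilon/3$.

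Finally, suppose $p=\infty$. List the faces of Lemma A.3, which involves only rationals of polynomial bit length. On each face, $G$ is a constant-depth circuit in the two free coordinates. Apply Lemma C.3 with accuracy $\epsilon/3$, evaluate each candidate to within $\epsilon/3$, and keep the best $z$. By Lemmas A.2 and A.3,
$$F(x(z))\le G(z)\le\min G+\epsilon=\min F+\epsilon.\qquad∎$$
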